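\documentclass[11pt,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Convergence of Gradient-Trained Physics-informed Neural Networks to Viscosity Solutions of Fully Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gradient-Trained PINNs and Viscosity Solutions}
\institute{}
\maketitle

\begin{abstract}
Arakelyan and Barkhudaryan showed that global minimizers of a H\"older regularized loss for physics-informed neural networks (PINNs) converge to the viscosity solution of a degenerate elliptic equation with a comparison principle. They assume that the minimizers are uniformly H\"older continuous, and that there are networks with zero loss and uniformly H\"older residuals. We obtain convergence without these two hypotheses, and for the networks that gradient descent actually produces. The equation is lifted to an explicit semilinear equation in more variables, and one $\tanh$ network is trained on its mean squared residual, with no regularizer. The trained networks converge uniformly, with probability one, for every continuous degenerate elliptic equation that has a comparison principle and a continuous solution. For H\"older solutions of degenerate Bellman equations and of nonconvex uniformly elliptic Isaacs equations, the cost is polynomial in the inverse accuracy.
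\end{abstract}

\section{Introduction}

Fully nonlinear equations govern the value functions of control problems and games, and many problems in geometry. Their solutions are often not differentiable and must be understood in the viscosity sense \cite{CIL}. A PINN \cite{RPK}, on the other hand, is a smooth function. For an equation $F(x,u,Du,D^2u)=0$ one takes a network $h_\theta$ and random points $x_i$, and runs gradient descent on
\begin{equation}\label{plain}
\frac1m\sum_{i=1}^m F\big(x_i,h_\theta(x_i),Dh_\theta(x_i),D^2h_\theta(x_i)\big)^2+\text{a boundary term}.
\end{equation}
A convergence proof has to show that the nonconvex training succeeds, and that its output is close to the viscosity solution.

Building on the linear theory of Shin, Darbon and Karniadakis \cite{SDK}, Arakelyan and Barkhudaryan \cite{AB} treated degenerate elliptic equations with a comparison principle. They add H\"older seminorms of the residual and of the boundary values to \eqref{plain}. Their main theorem gives almost sure uniform convergence under three further hypotheses:
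\begin{itemize}
\item[(H1)] the networks are global minimizers of the regularized loss;
\item[(H2)] the network classes contain functions of zero empirical loss whose residuals and boundary values have bounded H\"older seminorms;
\item[(H3)] the minimizers have bounded H\"older seminorms on the sample sets.
\end{itemize}

Later results keep restrictions of these kinds. Nakano \cite{Nak} derives error bounds from the empirical loss for Bellman equations; his convergence theorems need a classical solution and near-optimal training. The convergence results of \cite{AY} for the infinity Laplacian are conditional on the outcome of training. Monotone finite difference residuals are used in \cite{ETM,BET} for first-order equations, and in \cite{YK} for degenerate equations under an assumption on the accuracy of the networks. Convergence of the training was proved for linear equations in \cite{JSC}. Sirignano, Spiliopoulos and Cohen \cite{SSC} extended it to uniformly elliptic semilinear equations, in $H^1$, for clipped gradient flow on the expected loss as width and time tend to infinity. We know of no earlier theorem in which training reaches nonsmooth viscosity solutions of general second-order equations.

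Our main result, Theorem~\ref{thm:main}, covers all equations considered in \cite{AB} and uses none of (H1)--(H3). The network has finite width, the sample is finite, and all weights are trained by plain gradient descent. The width, sample size, step size and number of steps are fixed powers of one integer $k$ and do not depend on the equation. Theorem~\ref{thm:rate} adds an algebraic rate for Bellman equations and for uniformly elliptic Isaacs equations.

No such result can hold for the residual in \eqref{plain}. On $(-\frac12,\frac12)$ with zero boundary values, the equations $(u')^2-1=0$ and $1-(u')^2=0$ both satisfy comparison. They have the same loss, with or without the regularizer of \cite{AB}, but their solutions are $\frac12-|x|$ and $|x|-\frac12$. We therefore change the residual. The network receives additional inputs, which represent the value, gradient and Hessian at which $F$ is evaluated, together with dual variables. The resulting equation is semilinear, and $F$ appears in it only as a source term.

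This construction draws on the min--max representations of Evans \cite{Ev80} and on the game of Kohn and Serfaty \cite{KS}. Fast variables producing a min--max Hamiltonian are studied by Alvarez and Bardi \cite{AlB}. Kharroubi and Pham \cite{KP} obtain semilinear approximations of Bellman equations by making the control a state variable. As in \cite{SSC}, spurious stationary points are excluded by solving the linearized equation. We make this quantitative in Lemma~\ref{lem:key}, and combine it with the small motion of hidden weights in wide networks \cite{COB} and a comparison with a fixed reference network, as in \cite{JT}.

\section{Setting of the Problem and Notation}

Let $U\subset\R^d$ be a bounded open set with boundary $\Gamma$, of which no regularity is required. After scaling, $\overline U\subset(-1,1)^d$, and we view $U$ as a subset of the torus $\T^d=(\R/2\pi\mathbb Z)^d$. Functions on tori are identified with periodic functions. Let $S^d$ be the space of symmetric matrices. A \emph{jet} is an element $J=(r,p,X)$ of $\cJ=\R\times\R^d\times S^d$. It has $d'=(d+1)(d+2)/2$ coordinates $r$, $p_i$, $X_{ij}$ ($i\le j$). We write $J_xh=(h,D_xh,D_x^2h)$ and consider
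\begin{equation}\label{PDE}
F(x,J_xu)=0\ \text{ in }U,\qquad u=g\ \text{ on }\Gamma.
\end{equation}

\subsection{Degenerate Ellipticity and Comparison}

The operator $F$ is \emph{degenerate elliptic} if $F(x,r,p,X)\le F(x,r',p,X')$ for $r\le r'$ and $X'\le X$. An upper semicontinuous $v$ is a \emph{subsolution} if $F(x,v(x),D\varphi(x),D^2\varphi(x))\le0$ whenever $\varphi\in C^2$ and $v-\varphi$ has a local maximum at $x\in U$. Supersolutions are defined symmetrically, and a viscosity solution is both.

\begin{assumption}\label{as:F}
The operator $F$ is continuous on $U\times\cJ$ and degenerate elliptic. If a subsolution and a supersolution, bounded and semicontinuous on $\overline U$, are ordered on $\Gamma$ with the subsolution below, then they are so ordered in $U$. Problem \eqref{PDE} has a viscosity solution $u\in C(\overline U)$.
\end{assumption}

Existence of $u$ is needed for convergence to make sense. In \cite{AB} it is a consequence of the hypotheses.

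\subsection{Boundary Data and the Lifted Residual}

\begin{definition}
An \textbf{enclosure} is a pair $\psi_-,\psi_+\in C(\T^d)$ such that $\psi_-\le u\le\psi_+$ on $\overline U$ and $\psi_-=\psi_+$ outside $U$.
\end{definition}

The boundary condition enters the method through an arbitrary enclosure. The functions $\psi_\pm$ need not satisfy any differential inequality. One can take
$$\psi_\pm=\tilde g\pm\varpi\big(\operatorname{dist}(x,\T^d\setminus U)\big),$$
where $\tilde g$ is a continuous extension of $g$ and $\varpi$ is any modulus of continuity for $u-\tilde g$. In the situation of \cite{AB}, let $M$ bound the $\alpha$-H\"older seminorms in (H3). Then $M$ also bounds the seminorm of $u$, so we may extend $g$ with the same seminorm and take $\varpi(t)=2Mt^\alpha$.

Fix an enclosure. Outside $U$ put $u=\psi_\pm$ and $F=0$. Let $G(x,J)$ be the truncation to $[-1,1]$ of
\begin{equation}\label{G}
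\max\big\{r-\psi_+(x),\ \min\{F(x,J),\,r-\psi_-(x)\}\big\}.
\end{equation}
The operator $G$ is degenerate elliptic. It is continuous on $\T^d\times\cJ$, because \eqref{G} lies between $r-\psi_+$ and $r-\psi_-$.

The network will be a function of
$$\xi=(x,y,z)\in\T^d\times\T^{d'}\times\T^{2d+1}=\T^N,\qquad N=3d+1+d'.$$
For an integer $k\ge2$, let $J_k(y)$ be the jet with coordinates $k\sin y_i$. Put
$$\langle z,J\rangle=r\sin^2z_0+\sum_{i=1}^dp_i\sin z_i-\sum_{i,j=1}^dX_{ij}\sin z_{d+i}\sin z_{d+j}.$$
This is nondecreasing in $r$ and nonincreasing in $X$, and
\begin{equation}\label{pair}
\max_z\langle z,J\rangle\ge r^++|p|+\lambda_{\max}(-X)^+.
\end{equation}

Let $(x_\nu,y_\nu)$ be the grid of mesh $2\pi k^{-2}$ on $\T^{d+d'}$. Let $(\chi_\nu)$ be the tensor product partition of unity obtained by rescaling a fixed smooth nonnegative one, each $\chi_\nu$ being supported in the cells adjacent to its node. Define
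$$f_k(x,y)=\sum_\nu G\big(x_\nu,J_k(y_\nu)\big)\chi_\nu(x,y).$$
Thus $f_k(x,y)$ is a convex combination of at most $2^{d+d'}$ values of $G$, taken within distance $C/k$ of $(x,J_k(y))$. Moreover $|f_k|\le1$ and $\|f_k\|_{C^s}\le C_sk^{2s}$, with constants independent of $G$.

With $\Theta(P)=\sqrt{1+|P|^2}-1$, the \emph{lifted residual} of $h\in C^2(\T^N)$ is
\begin{equation}\label{res}
\begin{split}
\cR_k[h]={}&k^{-2}(h-\Delta_\xi h)+k\langle z,J_xh-J_k(y)\rangle\\
&-\Theta(k^{12}D_yh)+\Theta(k^{22}D_zh)+f_k(x,y).
\end{split}
\end{equation}
The motivation is that $\min_y\max_z\{f_k(x,y)+k\langle z,J-J_k(y)\rangle\}$ approximates $G(x,J)$. The two terms with $\Theta$ let a minimizing player move $y$ quickly and a maximizing player move $z$ more quickly still. We will use the elementary bounds
\begin{equation}\label{theta}
k^{-1}|P|-k^{-2}\le\Theta(P)\le|P|.
\end{equation}

\subsection{Function Spaces and Constants}

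The torus $\T^N$ carries its uniform probability measure. We write $\|\cdot\|_q$ for the $L^q$ norm and use the spaces $W^{j,q}$, $H^j$ and $C^s$. Until Assumption~\ref{as:rate}, the constants $c,C>0$ depend only on $d$ and on the indices of the norms involved, and $k$ is large in terms of $d$. The notation $a\preceq b$ means $a\le k^Cb$.

\subsection{Neural Networks and Training}

Let $E(\xi)=(\cos\xi_i,\sin\xi_i)_{i\le N}\in\R^{2N}$. For $\omega\in\R^{2N+1}$ put $\sigma_\omega(\xi)=\tanh(\omega\cdot(E(\xi),1))$. The networks are
$$h_\theta=\frac1{\sqrt n}\sum_{j=1}^na_j\sigma_{\omega_j},\qquad\theta=(a,\omega_1,\dots,\omega_n),\quad a\in\R^n.$$
Given positive integers $\kappa_1,\kappa_2,\kappa_3$, set
$$\Lambda=k^{\kappa_1},\qquad T=\Lambda^{\kappa_2},\qquad n=T^{\kappa_3},\qquad\eta=1/n.$$
Draw $n$ iid uniform points $\xi_i\in\T^N$. In the initial parameter $\theta^0$, let $a^0=0$ and let the $\omega_j^0$ be iid uniform in $Q=[-\Lambda,\Lambda]^{2N+1}$. Define
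\begin{equation}\label{GD}
\Loss(\theta)=\frac1{2n}\sum_{i=1}^n\cR_k[h_\theta](\xi_i)^2,\qquad
\theta^{t+1}=\theta^t-\eta\nabla\Loss(\theta^t).
\end{equation}
The \emph{trained network} $h_k$ is the network after $nT$ steps. The approximate solution is $u_k(x)=h_k(x,0,0)$. The problem enters only through the $n$ values of $f_k$ at the sample points, and $F$ is never differentiated.

\section{Convergence of the Trained PINN}

We first prove that training makes the lifted residual uniformly small, and then that a small lifted residual selects the viscosity solution. The first two lemmas are versions of standard facts. The second follows the Fourier method of Irie and Miyake \cite{IM}.

\begin{lemma}\label{lem:sample}
If $Y_1,\dots,Y_n$ are iid uniform in $[0,1]^l$, then
$$\mathbb E\sup_{\|\varphi\|_{C^1}\le1}\Big|\frac1n\sum_i\varphi(Y_i)-\int\varphi\Big|\le C_l\,n^{-1/(l+2)}.$$
\end{lemma}
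\begin{proof}
Divide the cube into $M^l$ equal cells, with $M=\lceil n^{1/(l+2)}\rceil$. The supremum is at most $C_l/M$ plus the sum over the cells of the absolute difference between empirical frequency and volume. By the Cauchy--Schwarz inequality, this sum has expectation at most $(M^l/n)^{1/2}$.\qed
\end{proof}

\begin{lemma}\label{lem:rep}
Let $s>2N+2$ be an integer. For every $v\in C^s(\T^N)$ there is $\Phi_v\in C^1(Q)$ with $\|\Phi_v\|_{C^1}\le C\Lambda^{2N+1}\|v\|_{C^s}$ and
$$\Big\|v-\frac1{|Q|}\int_Q\Phi_v(\omega)\sigma_\omega\,d\omega\Big\|_{C^2}\le C\Lambda^{2N+2-s}\|v\|_{C^s}.$$
\end{lemma}
\begin{proof}
Using polar coordinates and a fixed cutoff, write $v=V\circ E$, where $V$ is supported in a fixed ball of $\R^{2N}$ and $\|V\|_{C^s}\le C\|v\|_{C^s}$. Then $v=\int\hat V(\zeta)e^{i\zeta\cdot E}d\zeta$, with $|\hat V|+|D\hat V|\le C(1+|\zeta|)^{-s}\|v\|_{C^s}$.

Fix $\chi\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac34,\frac34]$. The number $c_*=\int_\R\operatorname{sech}^2(b)e^{-ib}db=\pi/\sinh(\pi/2)$ is not zero. Put $\mu(b)=-c_*^{-1}\frac d{db}\big(\chi(b/\Lambda)e^{-ib}\big)$. Integration by parts gives, for $|\tau|\le\Lambda/2$,
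$$\int\tanh(\tau+b)\mu(b)\,db=\frac1{c_*}\int\operatorname{sech}^2(\tau+b)\chi(b/\Lambda)e^{-ib}db=e^{i\tau}+O(e^{-\Lambda/2}).$$
The same error bound holds for two derivatives in $\tau$. Set
$$\Phi_v(\zeta,b)=|Q|\operatorname{Re}\big[\hat V(\zeta)\,\chi(2\sqrt N|\zeta|/\Lambda)\,\mu(b)\big].$$
This function is supported in $Q$, and $|\zeta\cdot E|\le\Lambda/2$ on its support. The error in $C^2$ is at most $C\|v\|_{C^s}\big(e^{-\Lambda/2}+\int_{|\zeta|\ge c\Lambda}(1+|\zeta|)^{2-s}d\zeta\big)$.\qed
\end{proof}

Write \eqref{res} as $\cR_k[h]=\cA h+H(\xi,Dh)$, where
$$\cA h=-A(z):D^2h+(k^{-2}+k\sin^2z_0)h.$$
Here $A$ is $k^{-2}I$ plus the matrix $(k\sin z_{d+i}\sin z_{d+j})$ in the $xx$ block. Since that block depends only on $z$, we have $A:D^2h=\operatorname{div}(ADh)$. The function $H(\xi,P)$ is smooth, with $|H(\xi,0)|\le Ck^2$ and $|D_PH|\le k^{23}$. Each derivative of $H$ is $\preceq1+|P|$ in absolute value, and it is $\preceq1$ if it includes a differentiation in $P$.

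\begin{lemma}\label{lem:lin}
Let $\beta$ be a smooth vector field on $\T^N$ with $|\beta|\le k^{23}$. Then $\cA_\beta=\cA+\beta\cdot D$ is a bijection of $C^\infty(\T^N)$ and, uniformly in $\beta$,
\begin{align}
\|v\|_{W^{j+2,q}}&\preceq\|\cA v\|_{W^{j,q}}&&(j\ge0,\ 2\le q<\infty),\label{l1}\\
\|v\|_{C^1}&\preceq\|\cA_\beta v\|_\infty,\label{l2}\\
\|v\|_{H^{j+2}}&\preceq\|\cA_\beta v\|_{H^j}&&(j=-1,0).\label{l3}
\end{align}
\end{lemma}
\begin{proof}
The maximum principle gives $\|v\|_\infty\le k^2\|\cA_\beta v\|_\infty$. Bijectivity follows from the Fredholm alternative and elliptic regularity. Testing $\cA v$ with $|v|^{q-2}v$ gives $\|v\|_q\le k^2\|\cA v\|_q$ and, for $q=2$, also $\|v\|_{H^1}\preceq\|\cA v\|_{H^{-1}}$.

Let $A_0$ be a value of $A$. A linear change of variables in the Calder\'on--Zygmund inequality $\|D^2v\|_q\le C\|\Delta v\|_q$ \cite[Chap.~9]{GT} gives $\|D^2v\|_q\le Ck^2\|A_0:D^2v\|_q$ for $v\in C_c^\infty(\R^N)$. As $A$ is $Ck$-Lipschitz, we can replace $A_0$ by $A$ when $v$ is supported in a ball of radius $ck^{-3}$. A partition of unity at this scale gives $\|v\|_{W^{2,q}}\preceq\|\cA v\|_q+\|v\|_{W^{1,q}}$. Now use
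\begin{equation}\label{interp}
\|Dv\|_q\le\tau\|D^2v\|_q+C\tau^{-1}\|v\|_q
\end{equation}
with $\tau$ a negative power of $k$. This proves \eqref{l1} for $j=0$. Differentiating the equation proves it for all $j$.

By \eqref{l1}, \eqref{interp} and the maximum principle, $\|v\|_{W^{2,2N}}\preceq\|\cA_\beta v\|_\infty$. Sobolev embedding gives \eqref{l2}.

For \eqref{l3}, put $\varphi=\cA_\beta v$, $v_0=\cA^{-1}\varphi$ and $v_{i+1}=-\cA^{-1}(\beta\cdot Dv_i)$. Let $1/q_i=1/2-i/(2N)$. By \eqref{l1} and Sobolev embedding, $\|v_i\|_{W^{1,q_i}}\preceq\|\varphi\|_{H^{-1}}$ for $0\le i\le N$. We have $q_N=\infty$ and
$$\cA_\beta(v-v_0-\dots-v_N)=-\beta\cdot Dv_N.$$
So \eqref{l2} gives the case $j=-1$. The case $j=0$ then follows from \eqref{l1}.\qed
\end{proof}

The derivative of $\cR_k$ at $h$ is $\cR_k'[h]=\cA_\beta$ with $\beta=D_PH(\xi,Dh)$. The first variation of the expected loss and its weak norms are
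$$\ell_h(v)=\int_{\T^N}\cR_k[h]\;\cR_k'[h]v,\qquad\|\ell_h\|_{-s}=\sup_{\|v\|_{C^s}\le1}\ell_h(v).$$
The next inequality takes the place of convexity.

\begin{lemma}\label{lem:key}
There is $w\in C^\infty(\T^N)$ with $\cR_k[w]=0$ and $\|w\|_{C^s}\preceq1$ for each $s$. For each $s\ge2$, every smooth $h$ with $\|\cR_k[h]\|_2\le k^3$ satisfies
\begin{equation}\label{key}
\|\cR_k[h]\|_2^2\le2\,\ell_h(h-w)+k^{C_s}\|\ell_h\|_{-s}^2.
\end{equation}
\end{lemma}
\begin{proof}
The map $v\mapsto-\cA^{-1}H(\cdot,Dv)$ is continuous and compact on $C^1(\T^N)$. Suppose $\cA v+\tau H(\cdot,Dv)=0$ with $v\in C^1$ and $\tau\in[0,1]$. Then $v$ is smooth and $\cA_\beta v=-\tau H(\cdot,0)$, where $\beta=\tau\int_0^1D_PH(\cdot,tDv)\,dt$. Hence $\|v\|_{C^1}\preceq1$ by \eqref{l2}, and Schaefer's fixed point theorem provides $w$. If $j\ge0$ and $\|w\|_{W^{j+1,q}}\preceq1$ for all finite $q$, the chain rule gives $\|H(\cdot,Dw)\|_{W^{j,q}}\preceq1$ for all finite $q$. Then \eqref{l1} gains one more derivative. By induction, $\|w\|_{C^s}\preceq1$.

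Let $R=\cR_k[h]$, $e=h-w$ and $\beta=D_PH(\cdot,Dh)$. Then $R=\cA_{\bar\beta}e$ with $\bar\beta=\int_0^1D_PH(\cdot,Dw+tDe)\,dt$. By \eqref{l3}, $\|e\|_{H^1}\preceq\|R\|_{H^{-1}}$ and $\|e\|_{H^2}\preceq1$. The second bound implies $\|D\beta\|_2\preceq1$. The first gives, with $L$ a fixed power of $k$,
\begin{equation}\label{k1}
\ell_h(e)=\|R\|_2^2+\int R\,(\beta-\bar\beta)\cdot De\ge\|R\|_2^2-L\|R\|_2\|R\|_{H^{-1}}.
\end{equation}

Let $\Pi_K$ be the Fourier projection to frequencies of length at most $K=8L$. Then $\|R\|_{H^{-1}}\le\|\Pi_KR\|_2+\|R\|_2/K$. If $\Pi_KR\ne0$, put $\varphi=\Pi_KR/\|\Pi_KR\|_2$ and $v=\cA_\beta^{-1}\varphi$. Since $\|\varphi\|_{C^1}\preceq1$, Lemma~\ref{lem:lin} gives $\|v\|_{C^1}+\|v\|_{H^2}\preceq1$. Together with the bound on $D\beta$, this yields $\|\beta\cdot Dv\|_{H^1}\preceq1$. Thus $\|v\|_{H^3}\preceq1$ by \eqref{l1}.

If $K'$ is a sufficiently large fixed power of $k$, it follows that $|\ell_h(v-\Pi_{K'}v)|\le\|R\|_2/K$, while $\|\Pi_{K'}v\|_{C^s}\preceq1$. Since $\|\Pi_KR\|_2=\ell_h(v)$, we obtain
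$$\|R\|_{H^{-1}}\le\frac{\|R\|_2}{4L}+k^{C}\|\ell_h\|_{-s}.$$
This also holds when $\Pi_KR=0$. Insert it in \eqref{k1} and apply Young's inequality.\qed
\end{proof}

We can now analyse the training.

\begin{theorem}\label{thm:train}
There are integers $\kappa_1,\kappa_2,\kappa_3,k_0$, depending only on $d$, with the following property. For each $k\ge k_0$ there is an event $\mathcal E_k$ of probability at least $1-k^{-2}$ on which
\begin{equation}\label{small}
\|\cR_k[h_k]\|_\infty\le1/k.
\end{equation}
The event depends only on the sample and the initial weights, and not on $G$.
\end{theorem}
\begin{proof}
Take $\kappa_2=2N^2+11N+7$ and $s=\kappa_2+2N+5$. Choose $\kappa_1$ so that $\Lambda$ exceeds $k^6$, $\|w\|_{C^s}$ and the factor $k^{C_s}$ in \eqref{key}, and so that for all $h,v$,
\begin{equation}\label{op}
\|\cR_k[h]\|_{C^1}\le\Lambda(1+\|h\|_{C^3}),\qquad\|\cR_k'[h]v\|_\infty\le\Lambda\|v\|_{C^2}.
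\end{equation}
Put $\delta=n^{-1/(4N+6)}$. No constant below depends on $\kappa_3$. We choose $\kappa_3$ last, so large that each of the finitely many expressions $T^C\delta$ that occur is at most $T^{-4}$. Note that $\eta\le n^{-1/2}\le\delta$.

Let $\mathcal E_k$ be the event that, for all $\varphi\in C^1(\T^N)$ and $\Phi\in C^1(Q)$,
\begin{equation}\label{quad}
\begin{split}
\Big|\frac1n\sum_i\varphi(\xi_i)-\int\varphi\Big|&\le\delta\|\varphi\|_{C^1},\\
\Big|\frac1n\sum_j\Phi(\omega^0_j)-\frac1{|Q|}\int_Q\Phi\Big|&\le\delta\Lambda\|\Phi\|_{C^1}.
\end{split}
\end{equation}
By Lemma~\ref{lem:sample} and Markov's inequality, its probability is at least $1-C\delta\ge1-k^{-2}$. We work on this event.

\emph{Step 1: descent.} On the Euclidean ball $\mathcal B=\{|\theta-\theta^0|\le3T\}$ we have $|a|\le3T$ and $|\omega_j|\le CT$. By Cauchy--Schwarz and the factor $n^{-1/2}$, the function $h_\theta$ and its first two $\theta$-derivatives in unit directions have $C^3$ norms at most $T^C$, uniformly in $n$. Hence $\nabla\Loss$ and the operator norm of $\nabla^2\Loss$ are bounded by $T^C\le1/\eta$ on $\mathcal B$.

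Write $\gamma_t=\nabla\Loss(\theta^t)$. If $|\theta^t-\theta^0|\le2T$, the next step stays in $\mathcal B$, and Taylor's formula gives $\Loss(\theta^{t+1})\le\Loss(\theta^t)-\frac\eta2|\gamma_t|^2$. Also $\Loss(\theta^0)\le Ck^4\le\Lambda$. By induction and Cauchy--Schwarz, the loss is nonincreasing and, for $t\le nT$,
\begin{equation}\label{desc}
\eta\sum_{i<t}|\gamma_i|^2\le2\Lambda,\qquad|\theta^t-\theta^0|\le\sqrt{2\Lambda T}\le2T.
\end{equation}

\emph{Step 2: the gradient controls the first variation.} Fix an iterate $\theta=(a,\omega)$. Let $h=h_\theta$, let $\gamma$ be the gradient at $\theta$, and let $\gamma^a$ be its component in the outer weights. The network is linear in these weights. So \eqref{quad} gives, for every $a'\in\R^n$,
\begin{equation}\label{emp}
\big|2\Loss(\theta)-\|\cR_k[h]\|_2^2\big|\le T^C\delta,\qquad
\big|\gamma^a\cdot a'-\ell_h(h_{(a',\omega)})\big|\le T^C\delta|a'|.
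\end{equation}
In particular $\|\cR_k[h]\|_2\le k^3$.

For $v\in C^s$ define $a^v_j=n^{-1/2}\Phi_v(\omega_j^0)$. This vector does not depend on the iterate, and $|a^v|\le C\Lambda^{2N+1}\|v\|_{C^s}$. By \eqref{desc}, $n^{-1}\sum_j|\omega_j-\omega_j^0|\le2Tn^{-1/2}$. Lemma~\ref{lem:rep} and \eqref{quad} therefore give
$$\|v-h_{(a^v,\omega)}\|_{C^2}\le\big(C\Lambda^{-3}T^{-1}+T^C\delta\big)\|v\|_{C^s}.$$
With \eqref{op} and \eqref{emp}, this implies $|\ell_h(v)-\gamma^a\cdot a^v|\le C\|v\|_{C^s}/(\Lambda T)$. Consequently
$$\|\ell_h\|_{-s}\le C\Lambda^{2N+1}|\gamma|+\frac C{\Lambda T},\qquad
\ell_h(h-w)\le\gamma^a\cdot(a-a^w)+\frac CT.$$
By Lemma~\ref{lem:key}, every iterate satisfies
\begin{equation}\label{step}
2\Loss(\theta^t)\le2\gamma_t^a\cdot(a^t-a^w)+C\Lambda^{4N+3}|\gamma_t|^2+C/T.
\end{equation}

\emph{Step 3: summation.} The update rule gives
$$2\eta\,\gamma_t^a\cdot(a^t-a^w)=|a^t-a^w|^2-|a^{t+1}-a^w|^2+\eta^2|\gamma_t^a|^2.$$
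Multiply \eqref{step} by $\eta$ and sum over $t<nT$. Using \eqref{desc}, monotonicity of the loss and $|a^w|\le C\Lambda^{2N+2}$, we find
\begin{equation}\label{final}
2T\,\Loss(\theta^{nT})+|a^{nT}-a^w|^2\le C\Lambda^{4N+4}.
\end{equation}

\emph{Step 4: the maximum norm.} By \eqref{final}, $|a^{nT}|\le C\Lambda^{2N+2}$. Comparing each neuron with its initial value gives
$$\|h_k\|_{C^3}\le|a^{nT}|\,(C\Lambda^3+T^Cn^{-1/2})\le C\Lambda^{2N+5}.$$
So $\cR_k[h_k]$ is $C\Lambda^{2N+6}$-Lipschitz. If its absolute value exceeded $1/\Lambda$ somewhere, it would exceed $1/(2\Lambda)$ on a ball of radius $c\Lambda^{-2N-7}$. Then $\|\cR_k[h_k]\|_2^2\ge c\Lambda^{-2N^2-7N-2}$. But \eqref{emp} and \eqref{final} give
$$\|\cR_k[h_k]\|_2^2\le C\Lambda^{4N+4}/T=C\Lambda^{-2N^2-7N-3}.$$
For large $k$ this is a contradiction.\qed
\end{proof}

The training itself thus supplies the regularity of the residual that is obtained from a penalty in \cite{SDK,AB}. To return to the original equation, put
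$$\overline h(x)=\max_{y,z}h(x,y,z),\qquad\underline h(x)=\min_{y,z}h(x,y,z).$$
The next lemma says that these functions satisfy the viscosity inequalities at scale $1/k$, in a sense close to the $\delta$-solutions of Caffarelli and Souganidis \cite{CS10}. Its proof is a perturbed test function argument \cite{Ev89}.

\begin{lemma}\label{lem:cons}
There is $C_0=C_0(d)$ such that the following holds for large $k$. Let $h\in C^2(\T^N)$ satisfy $|\cR_k[h]|\le1/k$. Let $\varphi$ be a polynomial of degree at most two, and let all coordinates of $J_0=(r_0,D\varphi(x_0),D^2\varphi)$ lie in $[-k,k]$.
\begin{itemize}
\item[(i)] If $r_0\le\overline h(x_0)$ and $x_0$ maximizes $\overline h-\varphi$ on $\overline B_{1/k}(x_0)$, then $G(x',J')\le C_0/k$ for some $(x',J')$ within distance $C_0/k$ of $(x_0,J_0)$.
\item[(ii)] If $r_0\ge\underline h(x_0)$ and $x_0$ minimizes $\underline h-\varphi$ on $\overline B_{1/k}(x_0)$, then $G(x',J')\ge-C_0/k$ for some $(x',J')$ within distance $C_0/k$ of $(x_0,J_0)$.
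\end{itemize}
\end{lemma}
\begin{proof}
(i) Add a constant to $\varphi$ and choose $y_0,z_0$ so that $\varphi(x_0)=\overline h(x_0)=h(x_0,y_0,z_0)$. Let $Z=\max_z\langle z,J_0-J_k(y_0)\rangle\ge0$. By periodicity it is attained at some $z^*$ with $|z^*-z_0|\le C$. Maximize
$$h-\varphi-k^{-2}|x-x_0|^2-k^{-8}|y-y_0|^2-k^{-18}|z-z^*|^2$$
over $\overline B_{1/k}(x_0)\times\R^{d'}\times\R^{2d+1}$. On this set $h\le\varphi$, and the maximum is at least $-Ck^{-18}$. At a maximum point $(x,y,z)$ we therefore have
$$|x-x_0|\le Ck^{-8},\qquad|y-y_0|\le Ck^{-5},\qquad h\ge r_0-Ck^{-7}.$$
The point is interior. With $\tau=|z-z^*|$, the conditions for a maximum give
\begin{gather*}
|D_xh-D\varphi(x_0)|\le Ck^{-7},\qquad D_x^2h\le D^2\varphi+2k^{-2}I,\qquad\Delta_\xi h\le Ck,\\
k^{12}|D_yh|\le C/k,\qquad k^{22}|D_zh|=2k^4\tau.
\end{gather*}
Hence $\langle z,J_xh-J_k(y)\rangle\ge Z-Ck\tau-Ck^{-2}$. From \eqref{res} and \eqref{theta},
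$$kZ+(2k^3-Ck^2)\tau+f_k(x,y)\le C/k.$$
It follows that $f_k(x,y)\le C/k$ and $Z\le2/k$. The first bound gives a point $(x',r',p',X')$ within $C/k$ of $(x_0,J_k(y_0))$ at which $G\le C/k$. The second bound and \eqref{pair} give
$$r'\ge r_0-C/k,\qquad|p'-D\varphi(x_0)|\le C/k,\qquad X'\le D^2\varphi+(C/k)I.$$
By ellipticity of $G$, the jet $J'=(r_0-C/k,\,p',\,D^2\varphi+(C/k)I)$ has the required property.

(ii) Normalize $\varphi(x_0)=\underline h(x_0)=h(x_0,y_0,z_0)$. Choose $y^*$ with $J_k(y^*)=J_0$ and $|y^*-y_0|\le C$. Minimize
$$h-\varphi+k^{-2}|x-x_0|^2+k^{-8}|y-y^*|^2$$
over the same set. The minimum is at most $Ck^{-8}$. So at a minimum point $|x-x_0|\le Ck^{-3}$ and $h\le r_0+Ck^{-2}$. With $\tau=|y-y^*|$, we also have
\begin{gather*}
|D_xh-D\varphi(x_0)|\le Ck^{-2},\qquad D_x^2h\ge D^2\varphi-2k^{-2}I,\qquad\Delta_\xi h\ge-Ck,\\
k^{12}|D_yh|=2k^4\tau,\qquad D_zh=0.
\end{gather*}
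Thus $\langle z,J_xh-J_k(y)\rangle\le Ck\tau+Ck^{-2}$, and \eqref{res} and \eqref{theta} yield
$$(2k^3-Ck^2)\tau\le f_k(x,y)+C/k.$$
Hence $f_k(x,y)\ge-C/k$ and $\tau\le2k^{-3}$, so that $|J_k(y)-J_0|\le Ck^{-2}$. The definition of $f_k$ provides $(x',J')$.\qed
\end{proof}

We come to the main theorem.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:F} holds, and fix any enclosure. Let $h_k$ be the networks trained by \eqref{GD}, with the exponents of Theorem~\ref{thm:train}. Then, with probability one,
$$\lim_{k\to\infty}\ \max_{(x,y,z)\in\T^N}|h_k(x,y,z)-u(x)|=0.$$
In particular, $u_k$ converges in $C^0(\overline U)$ to the viscosity solution of \eqref{PDE}. The exceptional null set does not depend on $U$, $F$, $g$ or the enclosure.
\end{theorem}
\begin{proof}
By the Borel--Cantelli lemma, almost surely $\mathcal E_k$ occurs for all large $k$. Fix such an outcome. Then Lemma~\ref{lem:cons} applies to $h_k$ for all large $k$.

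Let $K=1+\max(\|\psi_-\|_\infty,\|\psi_+\|_\infty)$. If $\max h_k\ge K$, apply Lemma~\ref{lem:cons}(i) at a maximum point, with $\varphi=0$ and $r_0=K$. By \eqref{G} we get $1-C_0/k\le C_0/k$, which is false for large $k$. The minimum is treated in the same way, so $|h_k|\le K$.

We may therefore form the half-relaxed limits of Barles and Perthame, as in \cite{BS}:
$$v^*(x)=\limsup_{k\to\infty,\,x'\to x}\overline h_k(x'),\qquad v_*(x)=\liminf_{k\to\infty,\,x'\to x}\underline h_k(x').$$
Suppose $\varphi$ is quadratic and $v^*-\varphi$ has a strict local maximum at $x_0$. Along a subsequence, the maximum points $x_k$ of $\overline h_k-\varphi$ on a fixed small closed ball about $x_0$ satisfy $x_k\to x_0$ and $\overline h_k(x_k)\to v^*(x_0)$. Lemma~\ref{lem:cons}(i) and continuity of $G$ give
\begin{equation}\label{sub}
G\big(x_0,v^*(x_0),D\varphi(x_0),D^2\varphi(x_0)\big)\le0.
\end{equation}
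The same holds for any $\varphi\in C^2$ and any local maximum: use the Taylor polynomial of $\varphi$ plus $\tau|x-x_0|^2$, and let $\tau\downarrow0$.

By \eqref{G} and \eqref{sub}, $v^*\le\psi_+$ at every such maximum point. Given any $x$, let $x_\tau$ maximize $v^*-|\cdot-x|^2/\tau$. Then $v^*(x)\le v^*(x_\tau)\le\psi_+(x_\tau)$, and $x_\tau\to x$ as $\tau\downarrow0$. So $v^*\le\psi_+$ everywhere. In particular $v^*\le u$ outside $U$.

If $v^*(x_0)>u(x_0)$, then $v^*(x_0)>\psi_-(x_0)$, and \eqref{sub} holds with $F$ in place of $G$. Hence $\max(v^*,u)$ is a subsolution of \eqref{PDE}, and it equals $g$ on $\Gamma$. Comparison gives $v^*\le u$.

In the same way, Lemma~\ref{lem:cons}(ii) shows that $v_*\ge\psi_-$ and that $\min(v_*,u)$ is a supersolution. So $v_*\ge u$. Since $u$ is continuous on the compact set $\T^d$, the inequalities $v^*\le u\le v_*$ imply uniform convergence.\qed
\end{proof}

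Computing $u_k$ takes a number of operations polynomial in $k$. To express the cost in terms of the accuracy, we use more structure.

\begin{assumption}\label{as:rate}
The operator is $F(x,J)=\inf_i\sup_j\{L^{ij}(x,J)-f^{ij}(x)\}$, where
$$L^{ij}(x,r,p,X)=-\operatorname{tr}\big(\Sigma^{ij}(x)\Sigma^{ij}(x)^{\top}X\big)+b^{ij}(x)\cdot p+c^{ij}(x)r,\qquad c^{ij}\ge0.$$
The index sets are arbitrary, and $\Sigma^{ij},b^{ij},c^{ij},f^{ij}$ are bounded and Lipschitz, uniformly in $i,j$. There is $\chi\in C^\infty(\T^d)$ with $\chi\ge0$ and $L^{ij}(x,J_x\chi)\ge1$ in $U$ for all $i,j$. The functions $u,\psi_\pm$ are H\"older continuous with some exponent $\alpha\in(0,1]$. One of the following holds:
\begin{itemize}
\item[(a)] $F$ is concave in $X$;
\item[(b)] $F$ is convex in $X$;
\item[(c)] $\Sigma^{ij}(\Sigma^{ij})^\top\ge\lambda I$ for some $\lambda>0$ and all $i,j$.
\end{itemize}
\end{assumption}

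A constant $\chi$ works if $\inf c^{ij}>0$. In case (c), one can take $\chi=C(e^{2\mu}-e^{\mu x_1})$ near $\overline U$, with $\mu$ and $C$ large. Cases (a) and (b) include degenerate Bellman equations and nonconvex first-order equations.

In case (c) we use two known estimates, whose constants depend only on $d$ and the ellipticity constants. Here $\mathcal M^+$ is Pucci's maximal operator.
\begin{itemize}
\item[$\bullet$] \emph{The ABP estimate} \cite[Theorem~3.2]{CC}. Let $Z\in C(\overline B_\rho)$ satisfy $\mathcal M^+(D^2Z)\ge-K$ in the viscosity sense, with $Z\le0$ on $\partial B_\rho$. Then $\max Z\le C\rho K|\mathcal C|^{1/d}$, where $\mathcal C$ is the set of points at which an affine function touches $Z$ from above on $B_\rho$.
\item[$\bullet$] \emph{The third-order estimate} \cite[Lemma~5.2]{ASS}, whose proof uses only uniform ellipticity; see also \cite{CS08}. Let $F_0$ be uniformly elliptic with $F_0(0)=0$, and let $F_0(D^2v)=0$ and $|v|\le1$ in $B_1$. For $L>1$, every $x\in B_{1/2}$ outside a set of measure $CL^{-\nu}$ admits a quadratic polynomial $P$ with $|v-P|\le L|\cdot-x|^3$ in $B_1$. Here $\nu>0$.
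\end{itemize}

\begin{theorem}\label{thm:rate}
Suppose Assumptions~\ref{as:F} and~\ref{as:rate} hold. There are $C,\vartheta>0$ such that, for all large $k$, with probability at least $1-k^{-2}$,
$$\|u_k-u\|_{C^0(\overline U)}\le Ck^{-\vartheta}.$$
Thus accuracy $\eps$ is reached with width, sample size and number of gradient steps polynomial in $1/\eps$.
\end{theorem}
\begin{proof}
We adapt methods from the error analysis of monotone schemes: mollification \cite{Kry}, third-order expansions on a contact set \cite{CS08}, and freezing of coefficients \cite{Tur}. Constants may now depend on the data, but not on $k$ or $\eps$.

Work on $\mathcal E_k$ and write $h=h_k$. As shown above, $|h|\le C$. Let $\eps$ be small and suppose that
\begin{equation}\label{contra}
\max(\overline h-u-\eps\chi)\ge\eps.
\end{equation}
We show that this is impossible when $k\ge\eps^{-C_1}$, for a large fixed $C_1$. All small parameters below are fixed powers of $\eps$, and $C_1$ is chosen last.

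\emph{Step 1: regularization.} Put $t=\eps^{4/\alpha}$, $\rho=t^2$, and
$$v(x)=\max_{x'}\Big(\overline h(x')-\frac{|x-x'|^2}{2t}\Big),\qquad
\hat u(x)=\min_{x'}\Big(u(x')+\frac{|x-x'|^2}{2t}\Big).$$
In the second formula a minimizer satisfies $|x-x'|^2/t\le C|x-x'|^\alpha\le Ct^{\alpha/2}=C\eps^2$. So $u-C\eps^2\le\hat u\le u$, and $\hat u$ is $C\eps t^{-1/2}$-Lipschitz.

Let $M=\max(v-\hat u-\eps\chi)\ge\eps$ be attained at $x_0$, and put $W=\hat u+\eps\chi+M$. Then $v\le W$, with equality at $x_0$. Both functions are $t^{-1}$-Lipschitz, and $D^2v\ge-I/t$, $D^2W\le2I/t$ as distributions. They therefore have a common gradient $p_0$ at $x_0$, with $|p_0|\le C\eps t^{-1/2}$. Both differ from $v(x_0)+p_0\cdot(x-x_0)$ by at most $|x-x_0|^2/t$.

Write $B=B_\rho(x_0)$. Suppose a smooth function touches $v$ from above, or $W$ from below, at a point of $B$, and let $p$ be its gradient there. The preceding bounds, used at distance $\rho$ from that point, give $|p-p_0|\le C\rho/t=Ct$.

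\emph{Step 2: freezing the coefficients.} We claim that $x_0\in U$ and that $F_0(X)=F(x_0,v(x_0),p_0,X)$ has the following properties.
\begin{itemize}
\item[(A)] If $\varphi$ is quadratic and $x\in B$ maximizes $v-\varphi$ on $\overline B_{2/k}(x)$, then $F_0(D^2\varphi)\le\eps/4$.
\item[(B)] $F_0(D^2W)\ge3\eps/4$ in $B$, in the viscosity sense.
\end{itemize}
Take $\varphi$ and $x$ as in (A). By Step 1 there is at least one such pair, with $x=x_0$. Put $p=D\varphi(x)$ and $X=D^2\varphi\ge-I/t$. The maximum defining $v(x)$ is attained at $x^*=x+tp$. Define $\tilde X\in S^d$ by
\begin{equation}\label{tilde}
\tilde X\zeta\cdot\zeta=\min_{\zeta'}\big\{X\zeta'\cdot\zeta'+\tfrac2t|\zeta-\zeta'|^2\big\}.
\end{equation}
Its eigenvalues lie in $[-2/t,2/t]$, and the minimizer satisfies $|\zeta'|\le2|\zeta|$. For $|\zeta|\le1/k$ it follows that
$$\overline h(x^*+\zeta)\le v(x+\zeta')+\frac{|tp+\zeta-\zeta'|^2}{2t}\le\overline h(x^*)+p\cdot\zeta+\tfrac12\tilde X\zeta\cdot\zeta.$$
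Apply Lemma~\ref{lem:cons}(i) at $x^*$ with $r_0=v(x)\le\overline h(x^*)$. We obtain $G(x',J')\le C_0/k$, where
$$|x'-x_0|\le C\eps\sqrt t,\qquad|J'-(v(x_0),p_0,\tilde X)|\le Ct.$$
The first component of $J'$ is at least $u(x')+\eps-C\eps^2$. By \eqref{G}, this forces $\psi_+(x')-u(x')\ge\eps/2$ and $F(x',J')\le C_0/k$. The H\"older function $\psi_+-u$ vanishes outside $U$, so $B_{c\eps^{1/\alpha}}(x_0)\subset U$. This ball contains all points used below.

In \eqref{tilde}, take for $\zeta$ and $\zeta'$ corresponding columns of $\Sigma^{ij}(x')$ and $\Sigma^{ij}(x_0)$, and sum. Together with the Lipschitz bounds on the other coefficients, this gives
$$F_0(X)\le F(x',J')+C\Big(\frac{|x'-x_0|^2}t+|x'-x_0|(1+|p_0|)+t\Big)\le C\eps^2.$$
This proves (A).

Now let a smooth function touch $W$ from below at a point of $B$, with Hessian $Y$ there. Subtracting $\eps\chi+M$ gives a test function for $\hat u$. Repeat the computation with reversed signs, using the supersolution property of $u$ in place of Lemma~\ref{lem:cons}. The result is
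$$F\big(x_0,\hat u(x_0),p_0-\eps D\chi(x_0),Y-\eps D^2\chi(x_0)\big)\ge-C\eps^2.$$
Adding the jet of $\eps\chi+M$ increases $F$ by at least $\eps$, which proves (B).

The Lipschitz constant of $F_0$ is bounded independently of $\eps$, and $|F_0(0)|\le C/t$. Fix $q(x)=c_0\eps|x|^2$, with $c_0$ so small that adding $\pm D^2q$ changes $F_0$ by at most $\eps/20$. Taylor's formula extends (A) as follows, for any fixed $C$ and $C_1$ large.
\begin{itemize}
\item[(A$'$)] If $|D^3\varphi|\le\eps^{-C}$ and $x\in B$ maximizes $v-\varphi$ on $\overline B_{\rho/8}(x)$, then $F_0(D^2\varphi(x))\le\eps/3$.
\end{itemize}
A subscript $\delta$ will denote mollification at scale $\delta$, where $\delta$ is a high power of $\eps$.

\emph{Step 3: case (a).} By (B) and Alexandrov's theorem, $F_0(D^2W)\ge3\eps/4$ almost everywhere in $B$. The singular part of $D^2W$ is nonpositive. So Jensen's inequality and ellipticity give $F_0(D^2W_\delta)\ge3\eps/4$ in $B_{\rho/2}(x_0)$. Since $|W_\delta-W|\le\delta/t$, the maximum of $v-W_\delta-q(\cdot-x_0)$ on $\overline B_{\rho/2}(x_0)$ is attained in $B_{\rho/4}(x_0)$. Then (A$'$) gives $3\eps/4-\eps/20\le\eps/3$, a contradiction.

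\emph{Step 4: case (b).} In the same way, $v_\delta-W-q(\cdot-x_0)$ has a local maximum at some $x_1\in B_{\rho/4}(x_0)$. By (B), $F_0(D^2v_\delta(x_1))\ge7\eps/10$. Let $X\mapsto b_1-A_1:X$ be an affine minorant of $F_0$ that agrees with $F_0$ at $D^2v_\delta(x_1)$. Then $0\le A_1\le CI$ and $|b_1|\le\eps^{-C}$.

Let $P_s$ be the Gaussian semigroup generated by $A_1:D^2$. Choose $\tau$ much smaller than $\delta$, and then $\delta'$ much smaller than $\tau$. For $x_2\in B_{\rho/2}(x_0)$ consider
$$\Psi(x,s)=v(x)-P_sv_{\delta'}(x)-(\eps/2-b_1)s-q(x-x_2)$$
on $\overline B_{\rho/4}(x_2)\times[0,\tau]$. Suppose its maximum exceeds $\delta'/t$. At a maximum point, $s>0$ and $q(x-x_2)\le C(\delta'+\sqrt\tau)/t+(1+|b_1|)\tau$, so $|x-x_2|\le\rho/8$. There $\partial_s\Psi\ge0$, which gives
$$F_0(D^2P_sv_{\delta'}(x))\ge b_1-A_1:D^2P_sv_{\delta'}(x)\ge\eps/2.$$
This contradicts (A$'$), because $\eps/2-\eps/20>\eps/3$.

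Hence $\Psi(x_2,\tau)\le\delta'/t$, and so $v\le P_\tau v+(\eps/2-b_1)\tau+2\delta'/t$ in $B_{\rho/2}(x_0)$. Mollify at scale $\delta$, evaluate at $x_1$ and expand in $\tau$:
$$F_0(D^2v_\delta(x_1))=b_1-A_1:D^2v_\delta(x_1)\le\frac\eps2+\frac{C\tau}{t\delta^3}+\frac{2\delta'}{t\tau}<\frac{7\eps}{10}.$$
This is again a contradiction.

\emph{Step 5: case (c).} Let $\tilde u$ be the viscosity solution of $F_0(D^2\tilde u)=\eps/2$ in $B$ with boundary values $W+q(\cdot-x_0)$. Then $|\tilde u|\le\eps^{-C}$. By (B) and comparison, $\tilde u\le W+q(\cdot-x_0)$. So $Z=v-\tilde u+c_0\eps\rho^2$ is nonpositive on $\partial B$, and $Z(x_0)\ge c_0\eps\rho^2$.

At every point, $v$ is touched from below by a paraboloid with Hessian $-I/t$. If $\varphi$ touches $Z$ from above, we therefore get $F_0(-I/t-D^2\varphi)\ge\eps/2$ at the point of contact. Thus $\mathcal M^+(D^2Z)\ge-C/t$, and the ABP estimate gives $|\mathcal C|\ge c(\eps\rho t)^d$.

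Cover $B_{\rho-2\delta}(x_0)$ by at most $C\delta^{-d}$ balls of radius $\delta/2$ centered in it. Apply the third-order estimate to $\tilde u$ on the doubled balls. To meet its normalization, first subtract a multiple of $|x-x_0|^2$, with coefficient at most $C/t$ in absolute value, and rescale. The exceptional sets and the uncovered part of $B$ have total measure at most $C(L^{-\nu}+\delta)$. This is less than $|\mathcal C|$ when $\delta$ and $1/L$ are high powers of $\eps$.

So there are $x_1\in\mathcal C$ and a quadratic $P$ with $|\tilde u-P|\le\eps^{-C}|x-x_1|^3$ on $B_{\delta/2}(x_1)\subset B$. The equation gives $F_0(D^2P)=\eps/2$. Up to an affine function, $P+2\eps^{-C}k^{-1}|x-x_1|^2$ touches $v$ from above at $x_1$ on $\overline B_{2/k}(x_1)$. By (A), $\eps/2-C\eps^{-C}/k\le\eps/4$, which is false for $C_1$ large.

In all three cases \eqref{contra} fails for $\eps=k^{-1/C_1}$. Hence $\overline h\le u+Ck^{-1/C_1}$. For the lower bound, apply the same argument to $-\underline h$, $-u$ and $-F(x,-J)$, with the enclosure $(-\psi_+,-\psi_-)$ and Lemma~\ref{lem:cons}(ii). This exchanges (a) with (b) and $\inf$ with $\sup$, and changes nothing else.\qed
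\end{proof}

\begin{remark}
The exponents are large and depend on $d$, and the network has $O(d^2)$ inputs. No claim of practical efficiency is made. For degenerate equations that are neither convex nor concave in the Hessian, Theorem~\ref{thm:main} gives convergence, but we have not proved a rate.
\end{remark}

\end{document}
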